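# Spill cascades in choice-based network revenue management: tight loss rates for the CDLP policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The choice-based deterministic linear program (CDLP) tells an airline for how long to display each of several offer sets. Miranda Bront, Méndez-Díaz and Vulcano [13] recommend displaying these sets one after another, in a fixed or a shuffled order. This policy is asymptotically optimal on any fixed network. We determine how good it is uniformly over networks, when sold-out products are withdrawn and customers choose among the remaining ones.

Suppose that every leg has at least $c$ seats, that itineraries have at most $k\ge2$ legs, and that the ratio between fares is bounded. For fixed $k$ and a fixed number $B$ of offer sets, we prove that the worst-case loss relative to the planned revenue is of order exactly $c^{-1/(2k^{B-1})}$. The lower bound holds *for every order of the sets*, on networks with $O(\sqrt c)$ legs, overlapping logit segments and a unique CDLP solution. When $B$ is unrestricted, the worst-case loss over networks and orders stops vanishing at a sharp network size. For two-leg itineraries this size is $\ln c/(2\ln\varphi)$ legs, where $\varphi$ is the golden ratio. In contrast, drawing a new offer set in each period loses only $O(c^{-1/2})$, for any number of legs and sets.

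**Key words:** choice behavior, multinomial logit, capacity control, spill and recapture, worst-case analysis.

## 1 Introduction

In network revenue management (RM) under customer choice, an airline decides which products to display at each point of a booking horizon. The standard planning tool is the CDLP of Gallego et al. [5] and Liu and van Ryzin [9]. Its solution assigns a length of time to each offer set, but says nothing about the sequence of the sets.

Miranda Bront, Méndez-Díaz and Vulcano [13] solve the CDLP for overlapping multinomial logit (MNL) segments, and test two ways of filling this gap. Both display each set for one uninterrupted block of time. The first follows the indices of the variables, and the second, RCDLP, shuffles them. Neither dominates in their experiments, and the authors single out these two policies as the best compromise between revenue and computing time. This raises two questions. How strong a guarantee can such a *block policy* have? Would a better order improve it?

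Demand on a leg with $c$ seats fluctuates by about $\sqrt c$, so one expects a relative loss of order $c^{-1/2}$. We show that this rate fails in networks. A customer who finds her leg sold out may buy a connection, and thereby take two seats that were planned for others. She then displaces two customers, who may do the same. In the course of one block, this cascade can turn a spilled fraction $x$ of demand into a fraction of order $x^{1/k}$, where $k$ is the maximum length of an itinerary. Each later block can take another $k$-th root.

Our results are as follows. They assume a fixed $k\ge2$, a bounded ratio between fares, and withdrawal of sold-out products.

1. *Number of offer sets.* With a fixed number $B$ of sets, the worst-case relative loss is $\Theta(c^{-1/(2k^{B-1})})$, even under the best order (Theorems 1 and 3). For two-leg itineraries, one, two and three sets give the rates $c^{-1/2}$, $c^{-1/4}$ and $c^{-1/8}$.

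2. *Number of legs.* Let $\gamma\in(1,2)$ solve $\gamma^{-1}+\dots+\gamma^{-k}=1$, and let $m^*=\ln c/(2\ln\gamma)$. Consider networks with $(\alpha+o(1))m^*$ legs, any number of sets, and the worst order. The worst-case loss is $c^{-(1-\alpha)/2+o(1)}$ for $0<\alpha<1$, and is bounded away from zero for $\alpha>1$. For large $\alpha$ and nearly equal fares, the worst-case fraction of revenue earned approaches exactly $1/k$ (Theorems 2 and 4).

3. *A remedy.* Sampling a set from the same CDLP solution in every period loses $O(c^{-1/2})$, with a constant that does not depend on the numbers of legs, products or sets (Corollary 1).

The upper bounds hold for every random utility model. The lower bounds use MNL instances that change with $c$, so they do not contradict asymptotic optimality on a fixed network.

Section 2 discusses earlier work, and Section 3 defines the policies. We prove the upper bounds in Section 4 and construct the matching examples in Section 5. Section 6 concludes.

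## 2 Literature review

Liu and van Ryzin [9] establish the asymptotic optimality of the CDLP when the demand and capacities of a given network are scaled together. Re-solving gives stronger results in that regime. Jasin and Kumar [6] obtain a bounded loss under nondegeneracy, and Li, Wang and Zhang [7] remove that assumption for a single MNL model. Their constants depend on the instance, and their policies revise the plan as sales occur.

The work closest to ours concerns static calendars when each product consumes a single resource. Ma, Simchi-Levi and Zhao [10] give guarantees in terms of the smallest inventory, and show that the order of two prices already matters for one item. Fadin and Topaloglu [3] turn sampling policies into deterministic sequences of offer sets with loss $O(c^{-1/2})$. In their model every product has its own inventory, and withdrawing sold-out products never lowers revenue, a fact they credit to Bai et al. [1]. Our examples show that this fact fails badly for connecting itineraries.

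It is known that withdrawing one product can raise the consumption of others. Feng, Niazadeh and Saberi [4] neutralize this effect by sampling sub-assortments. For networks, Ma et al. [11] obtain a $1/(1+k)$ guarantee from value function approximations, and Li, Rusmevichientong and Topaloglu [8] give capacity-dependent guarantees for randomized policies built from a fluid solution. We know of no earlier result that measures the cumulative effect of substitution on the block policy, or that yields either of our two rates.

We borrow three devices. Widely separated logit weights are a standard way to imitate ranked lists (see McFadden and Train [12] and Désir, Goyal and Zhang [2]). The buy-down segments in Section 5.1 adapt the node terms of the vertex cover reduction in [13, Theorem 1]. Theorem 2(b) adapts the usual bound for maximal packings.

## 3 Model

We follow the notation of [13]. There are $m$ legs, with integer capacities $c_i\ge c\ge1$, and a set $N$ of products. Product $j$ has fare $r_j>0$ and uses one seat on each leg of a nonempty set $A_j$, where $|A_j|\le k$ and $k\ge2$. Let $\rho=r_{\max}/r_{\min}$.

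In each of $T$ independent periods at most one customer arrives. A customer of segment $l$ arrives with probability $\lambda_l$, and $\lambda=\sum_l\lambda_l$. Given the offer set $S$, she buys $j\in S\cap C_l$ with probability
$$\frac{v_{lj}}{v_{l0}+\sum_{h\in S\cap C_l}v_{lh}}.$$
The consideration sets $C_l$ may overlap.

This is a random utility model: each period independently draws a ranking of $N\cup\{0\}$ from a fixed distribution, and the outcome is the best element of $S\cup\{0\}$, where $0$ means no sale. Section 4 uses only this property.

### 3.1 Linear programming formulation

Let $R(S)$ be the expected revenue from an arrival who is offered $S$, and let $Q_i(S)$ be the probability that she uses leg $i$. The CDLP is
$$V^{CDLP}=\max_{t\ge0}\Big\{\sum_S\lambda R(S)t(S):\ \sum_S\lambda Q_i(S)t(S)\le c_i\ \ \forall i,\quad \sum_St(S)\le T\Big\}.$$
Its value is an upper bound on the optimal expected revenue $V^*$ [5, 9].

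### 3.2 Policies

A *calendar* consists of $B$ consecutive blocks of positive integer lengths $\tau_1,\dots,\tau_B$, with a distribution over sets for each block. In each period, a *nominal set* is drawn independently from the distribution of the current block. The airline offers those products of the nominal set that use no sold-out leg. Nothing is offered after the last block.

The *first choice* $J_t$ in period $t$ is the outcome that the full nominal set would have produced. These variables are independent. We write:

- $\Lambda>0$ for the expected number of nonzero first choices;
- $\mu_i$ for the expected number of first choices that use leg $i$;
- $V^{plan}$ for the expected total fare of the first choices.

The calendar is *feasible* if $\mu_i\le c_i$ for all $i$. With $\mathrm{Rev}$ denoting its actual expected revenue, let
$$\mathrm{Loss}=1-\mathrm{Rev}/V^{plan}.$$

An optimal CDLP solution yields two kinds of feasible calendar. The *block policy* displays each set $S$ in the support for $t(S)$ consecutive periods, in some order. If the times are integers, as in all our examples, then $V^{plan}=V^{CDLP}$. Otherwise we round them down, which lowers $V^{plan}$ by at most $r_{\max}$ per set. The *sampling policy* has a single block of length $T$. It draws $S$ with probability $t(S)/T$, and the empty set with the remaining probability. It always has $V^{plan}=V^{CDLP}$.

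## 4 Bounding the loss

Fix a feasible calendar. We may assume that its blocks fill the horizon.

### 4.1 Accounting for spill

A customer is *spilled* if her first choice uses a sold-out leg. Let $D(t)$ count the customers spilled in periods $1,\dots,t$, and let $d(t)=\mathbb E D(t)$. All other customers obtain their first choices, and $V^{plan}\ge r_{\min}\Lambda$. Hence
$$\mathrm{Loss}\le\rho\,d(T)/\Lambda.\tag{1}$$

Let $\mathcal K(t)$ be the set of legs sold out at the end of period $t$. Let $H_i(t)$ count the first choices up to period $t$ that use leg $i$. Define
$$\xi_i(t)=H_i(t)-\mathbb EH_i(t),\qquad Z_i(t)=\big(\xi_i(t)-(c_i-\mu_i)\big)^+,\qquad \kappa=k\Lambda/\sqrt c .$$
Note that $\sum_i\mu_i\le k\Lambda$ and $Z_i(T)=(H_i(T)-c_i)^+$.

**Lemma 1** *For every $t$, we have $\sum_i\mathbb EZ_i(t)\le\kappa$. Moreover, on every sample path,*
$$\sum_{i\in\mathcal K(t)}\big(c_i-H_i(t)\big)\le(k-1)D(t).\tag{2}$$

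**Proof.** The variable $\xi_i(t)$ has mean zero and variance at most $\mu_i$. If $\mu_i\ge c/2$, then $\mathbb EZ_i(t)\le\sqrt{\mu_i}/2\le\mu_i/\sqrt c$. Otherwise $c_i-\mu_i>c/2$, and the inequality $(x-a)^+\le x^2/(4a)$ gives $\mathbb EZ_i(t)\le\mu_i/(2c)$. Summing over $i$ proves the first claim.

Among the $H_i(t)$ first choices that use leg $i$, let $W_i(t)$ count those that arrive after $i$ has sold out. Let $X_i(t)$ count the seats of $i$ sold to spilled customers. Then
$$c_i\le H_i(t)-W_i(t)+X_i(t),\qquad i\in\mathcal K(t).\tag{3}$$
Now sum over $\mathcal K(t)$, using $\sum_{i\in\mathcal K(t)}W_i(t)\ge D(t)$ and $\sum_iX_i(t)\le kD(t)$. $\square$

Let $q_{ib}$ be the probability that a first choice in block $b$ uses leg $i$. If period $t+1$ lies in block $b$, independence gives
$$d(t+1)-d(t)\le\mathbb E\sum_{i\in\mathcal K(t)}q_{ib}.\tag{4}$$
We also have the trivial bound $d(t+1)-d(t)\le\Lambda/\tau_b$.

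### 4.2 Dependence on the number of offer sets

**Theorem 1** *There is a constant $C_k$, depending only on $k$, such that every feasible calendar with $B$ blocks satisfies*
$$\mathrm{Loss}\le C_k\,\rho\,c^{-1/(2k^{B-1})}.$$

**Proof.** Let $w(t)=(k-1)d(t)+\kappa$, and let $x_b$ be the value of $w/\Lambda$ at the end of block $b$. We establish two facts.

*1. The first block satisfies $d(\tau_1)\le(16(2k-1)!+1)\kappa$.*

Write $\tau=\tau_1$, and suppose that $u=\tau-t\ge1$ periods of the block remain. Feasibility gives $q_{i1}\le c_i/\tau$, so
$$c_i-H_i(t)\ \ge\ \frac{c_iu}{\tau}-\xi_i(t)\ \ge\ \frac{uq_{i1}}2-\Big(\xi_i(t)-\frac{c_iu}{2\tau}\Big)^+.\tag{5}$$

To bound the last term, let $\psi(x)=e^x-1-x\ge0$. For $x\ge1$ we have $\psi(x)\ge e^x/4$. Since $x-a\le e^{x-a-1}$, it follows that $(x-a)^+\le2e^{-a}\psi(x)$ for all $x$ and all $a\ge1$. Also, $H_i(t)$ is a sum of independent Bernoulli variables, and $\psi(x)\le x^2$ on $[0,1]$. Therefore
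$$\mathbb E\,\psi\big(\xi_i(t)/\sqrt{c_i}\big)\le e^{\mu_i\psi(1/\sqrt{c_i})}-1\le e^{\mu_i/c_i}-1\le2\mu_i/c_i .$$

Put $\nu=2\tau/\sqrt c$. For $u>\nu$, take $a=u\sqrt{c_i}/(2\tau)\ge u/\nu$. The positive part in (5) then has mean at most $4\mu_ie^{-u/\nu}/\sqrt c$. Combining (2), (4) and (5) gives
$$d(t+1)\le\Big(1+\frac{2(k-1)}u\Big)d(t)+\frac{8\kappa e^{-u/\nu}}u,\qquad u>\nu .$$

We iterate from $d(0)=0$, using $1+2(k-1)/u\le((u+1)/u)^{2k-2}$. The periods with $u>\nu$ produce an expected spill of at most
$$8\kappa\sum_{u>\nu}\Big(\frac u\nu\Big)^{2k-2}\frac{e^{-u/\nu}}u\le8\kappa(2k-1)!\sum_{u>\nu}\frac{\nu}{u^2}\le16(2k-1)!\,\kappa .$$
At most $\nu$ periods remain, and they add at most $\nu\Lambda/\tau\le\kappa$.

*2. For $b\ge2$, we have $x_b\le(2k-1)\,x_{b-1}^{1/k}$.*

Since $d\le\Lambda$ and $\kappa\le k\Lambda$, we always have $x_b\le2k-1$. So assume that $x_{b-1}\le1$.

Suppose that period $t+1$ lies in block $b$, and that $u$ periods of this block follow period $t$. Then $\mu_i-\mathbb EH_i(t)\ge uq_{ib}$, and thus $c_i-H_i(t)\ge uq_{ib}-Z_i(t)$. Lemma 1 and (4) give $u\,(d(t+1)-d(t))\le w(t)$. Consequently,
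$$w(t+1)\le\Big(1+\frac{k-1}u\Big)w(t)\le\Big(\frac{u+1}u\Big)^{k-1}w(t).$$

Fix $\delta\in(0,1]$. The periods with $u\ge\delta(\tau_b+1)$ multiply $w$ by at most $\delta^{1-k}$. There are at most $2\delta\tau_b$ other periods, and they add at most $2\delta\Lambda$ to $d$. Hence
$$x_b\le\delta^{1-k}x_{b-1}+2(k-1)\delta .$$
Taking $\delta=x_{b-1}^{1/k}$ proves the fact.

By fact 1, $x_1\le C'_k/\sqrt c$ for some $C_k'\ge1$. By fact 2, $x_B\le(2k-1)^2x_1^{1/k^{B-1}}$. The theorem follows from (1). $\square$

The case $B=1$ covers the sampling policy.

**Corollary 1** *The sampling policy earns at least $(1-C_k\rho/\sqrt c)\,V^{CDLP}$.*

### 4.3 Dependence on the number of legs

Recall that $\gamma\in(1,2)$ solves $\gamma^{-1}+\dots+\gamma^{-k}=1$. It equals the golden ratio for $k=2$, and increases with $k$.

**Theorem 2** *Every feasible calendar, with any number of blocks, satisfies*

*(a) $\mathrm{Loss}\le k\rho\,\gamma^{m+k}/\sqrt c$;*

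*(b) $\mathrm{Rev}\ge\rho^{-1}(1/k-1/\sqrt c)\,V^{plan}$.*

**Proof.** All counts are taken at time $T$.

(a) On each sample path, number the legs in the order in which they sell out. Break ties arbitrarily, and put the legs that never sell out last. Charge each spilled customer to one leg of her first choice that was sold out when she arrived. Let $s_i$ be the number charged to leg $i$. By (3), $s_i\le Z_i+X_i$.

Define $a_i=0$ for $i>m$, and $a_i=1+a_{i+1}+\dots+a_{i+k}$ for $i\le m$. This sequence is nonincreasing. A customer charged to leg $h$ buys at most $k$ seats, on distinct legs numbered above $h$. Thus $\sum_ia_iX_i\le\sum_h(a_h-1)s_h$. Multiplying $s_i\le Z_i+X_i$ by $a_i$ and summing, we get
$$D=\sum_is_i\le a_1\sum_iZ_i .$$
For $i\le m$, the number $a_i+1/(k-1)$ is the sum of the next $k$ such numbers. Downward induction from $i=m+k$ shows that it is at most $\gamma^{m+k-i}$. Now apply Lemma 1 and (1).

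(b) Every first choice that avoids $\mathcal K$ is sold. The number of tickets that meet $\mathcal K$ is at least
$$\frac1k\sum_{i\in\mathcal K}c_i\ge\frac1k\sum_{i\in\mathcal K}(H_i-Z_i),$$
and $\sum_{i\in\mathcal K}H_i$ is at least the number of first choices that meet $\mathcal K$. So the expected number of tickets is at least $(\Lambda-\kappa)/k$. Each earns at least $r_{\min}$, while $V^{plan}\le r_{\max}\Lambda$. $\square$

Summing $s_i\le Z_i+X_i$ without weights gives a simple condition that rules out cascades. Suppose that the expected number of spilled customers who buy another product is at most $\beta\,d(T)$, with $\beta k<1$. Then $d(T)\le\kappa/(1-\beta k)$, whatever the numbers of legs and blocks.

## 5 Worst-case examples

We call an instance of the MNL model *balanced* if:

- every leg has exactly $c$ seats, and itineraries have at most $k$ legs;
- there are two fares, with $\rho\le1+1/c$;
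- the CDLP has a unique optimal solution, which gives the same integer time to each set in its support.

Uniqueness ensures that a large loss cannot be blamed on the choice of an optimal solution. Throughout this section, $\Delta=\sqrt c\,\ln c$.

### 5.1 From ranked lists to overlapping segments

A *list instance* has $B\ge2$ groups, indexed by $b\in\mathbb Z_B$, and is built from two finite sets $I$ and $F$. Its legs are the pairs $(b,i)$ with $i\in I$, each with $c$ seats. Its products are the pairs $(b,f)$ with $f\in F$, each with fare 1 and at most $k$ legs. The itinerary of $(b,f)$ is that of $(0,f)$ with all group indices shifted by $b$. Let $F_b=\{b\}\times F$.

Each customer type has an arrival rate and an ordered list of distinct elements of $F$. For the first entry $f$ of the list, $(b,f)$ uses a single leg $(b,i)$, which we call the customer's *home leg* in block $b$. For each $i\in I$, the types with that home leg have total rate $1/(2|I|)$.

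Block $b$ lasts $\tau=2|I|c$ periods, and $T=B\tau$. During block $b$, a customer buys $(b,f)$ for the first $f$ on her list that is available, and leaves if there is none. Each leg thus expects exactly $c$ home customers. For an order $\sigma$ of the blocks, let $U(\sigma)$ be the expected number of tickets, divided by the expected number $B|I|c$ of arrivals.

**Lemma 2** *For every list instance there is a balanced instance with one more leg, whose CDLP solution has $B$ sets, such that the block policy satisfies $|\mathrm{Rev}/V^{CDLP}-U(\sigma)|\le1/c$ in every order $\sigma$.*

**Proof.** Add a leg with $c$ seats, and a product $z$ of fare $1+\varepsilon$ that uses only this leg. All no-purchase weights are 1. With parameters $M$ and $\theta\in[1/2,3/2]$, define the following segments.

- Each type becomes a segment, with its rate multiplied by $\theta$. If its list has length $\ell$ and $j$-th entry $f$, it gives weight $M^{\ell+1-j}$ to $(b,f)$ for every $b$. It considers no other products.
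- For each $b$, a *buy-down* segment of rate $\varepsilon$ considers $F_b\cup\{z\}$. It gives weight $M^2$ to each product of $F_b$, and weight $M$ to $z$.
- One segment of rate $\varepsilon^2$ considers all products except $z$, with weight 1 each.

We take $\varepsilon$ small, and then $M$ large depending on $\varepsilon$. The total rate is then below 1. Let $S_b=F_b\cup\{z\}$.

*1. The maximizers of $R$ are exactly the sets $S_b$.*

Suppose that $S$ meets $s$ of the sets $F_b$ and contains $p$ products other than $z$. As $M\to\infty$, the first family of segments contributes at most $\theta/2$ to $\lambda R(S)$, with equality when $S=S_b$. The other segments contribute, in the limit,
$$\varepsilon s+\varepsilon(1+\varepsilon)(B-s)\mathbf 1\{z\in S\}+\varepsilon^2\frac p{p+1}.\tag{6}$$
For $S=S_b$, this exceeds $\varepsilon B+\varepsilon^2(B-1)$. For $s\ge2$, it is below that number. For $s=1$ and $S\subsetneq S_b$, it is strictly smaller than at $S_b$. For $s=0$, the whole revenue rate is at most $2B\varepsilon<1/4\le\theta/2$.

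These gaps are uniform in $\theta$, so they persist for large $M$. Cyclic symmetry makes the values $R(S_b)$ exactly equal.

*2. For a suitable $\theta$, the plan $t(S_b)=\tau$, $b\in\mathbb Z_B$, is optimal.*

Under this plan, leg $(b,i)$ has load $\theta g_i+g_i'$, where $g_i$ and $g_i'$ depend on neither $b$ nor $\theta$. As $\varepsilon\to0$ and $M\to\infty$, we have $g_i\to c$ and $g'_i\to0$, and the load of the new leg tends to zero. Set
$$\theta=\min_i\,(c-g_i')/g_i,$$
which tends to 1. The plan is now feasible, and it spends the whole horizon on maximizers of $R$. Moreover, for some $i$, all the legs $(b,i)$, $b\in\mathbb Z_B$, are tight.

*3. The optimal solution is unique.*

By facts 1 and 2, any optimum has the form $t(S_b)=\tau+e_b$ with $\sum_be_b=0$. Let $q_j$ be the load per period that $S_{b+j}$ places on the tight leg $(b,i)$. Feasibility requires $\sum_jq_je_{b+j}\le0$ for every $b$. These $B$ expressions sum to zero, so each is zero. Since $q_0\to c/\tau$ and $q_j\to0$ for $j\ne0$, the system is strictly diagonally dominant. Hence $e=0$.

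Finally, on every subset of each $S_b$, the purchase probabilities per period converge to those of the list instance. The horizon is finite, so $\mathrm{Rev}/V^{CDLP}\to U(\sigma)$ for each of the finitely many orders. $\square$

### 5.2 Example 1: Ladder Network

**Theorem 3** *Fix $k\ge2$ and $B\ge2$. There is a constant $a>0$ such that, for all large $c$, some balanced instance with $O(\sqrt c)$ legs and $B$ sets in its CDLP solution satisfies*
$$\mathrm{Loss}\ge a\,c^{-1/(2k^{B-1})}$$
*under the block policy, in every order.*

**Proof.** Let $G=\lceil12B\sqrt c\,\rceil$. Each group has $G$ *feeder* legs, and a *ladder* of $kG$ further legs arranged in $G$ *rungs* of $k$ legs. The set $F_b$ contains a one-leg product for each leg of group $b$. It also contains a $k$-leg product for each rung of each of the $B$ ladders.

The customers of each home leg are split into $B-1$ types of equal rate. In block $b$, the $j$-th type *points to* group $b+j$. Her list consists of:

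- her home leg;
- then, if her home leg belongs to the ladder, rungs $1,\dots,G$ of ladder $b$;
- then rungs $1,\dots,G$ of the ladder to which she points.

She *overflows* if she reaches the last part of her list. By Lemma 2, it suffices to show that, in every order, the expected number of customers who leave without a ticket is $\Omega(Gc\cdot c^{-1/(2k^{B-1})})$.

Fix an order. Each group points equally to all the others, so we may rename the groups $1,\dots,B$ in that order. Within a block, *time $\delta$* means the end of its period $\lfloor(1-\delta)\tau\rfloor$, so that $\delta$ decreases from 1 to 0.

Let $\mathcal E$ be the event that, in every block and between any times $\delta>\delta'$, the number of arrivals of each type is within $\Delta/B$ of $c(\delta-\delta')/(B-1)$. There are polynomially many such counts, each with variance at most $c$. By Bernstein's inequality, $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, the corresponding count for each home leg is within $\Delta$ of $c(\delta-\delta')$.

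Let $Y_b$ be the number of tickets sold on ladder $b$ before block $b$. Until that block, only rung products use this ladder. Therefore
$$Y_b\ge\min\{Gc,\ \text{number of earlier overflows pointing to }b\}.\tag{7}$$

*1. With probability at least $1/(36B^2)$, we have $Y_2\ge2c$.*

The demand for a feeder leg of group 1 is binomial, with mean $c$ and variance $(1-o(1))c$. By the central limit theorem, its expected excess over $c$ is at least $\sqrt c/3$ for large $c$. Let $\Gamma$ count the overflows from these legs that point to group 2. Then
$$\mathbb E\Gamma\ge\frac{G\sqrt c}{3B}\ge4c,\qquad \mathbb E\Gamma^2\le G^2c,$$
where the second bound follows from the Cauchy–Schwarz inequality. The Paley–Zygmund inequality gives $\mathbb P(\Gamma\ge\mathbb E\Gamma/2)\ge1/(36B^2)$. Now apply (7).

For facts 2 to 5, assume that $\mathcal E$ holds and consider block $b$. Call a rung of ladder $b$ *closed* if one of its legs is sold out. At time $\delta$, let $h$ be the largest index such that rungs $1,\dots,h$ are all closed. Let $D_b$ count the customers so far whose home leg is in ladder $b$ and who found it sold out. Define
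$$\Phi(\delta)=(k-1)D_b+k(Y_b-c).$$

*2. If $h<G$ at time $\delta$, then $\Phi(\delta)\le kh(c\delta+\Delta)$.*

Rung $h+1$ has been available throughout. So the $D_b$ customers and the $Y_b$ earlier buyers all hold tickets on rungs $1,\dots,h+1$. At least $D_b+Y_b-c$ of these tickets are on the first $h$ rungs.

A leg whose rung carries $n$ tickets has sold at most $c-n$ one-leg tickets, and has received at least $c(1-\delta)-\Delta$ home customers. It has therefore refused at least $n-c\delta-\Delta$ of them. Summing over the $kh$ legs gives
$$D_b\ge k(D_b+Y_b-c)-kh(c\delta+\Delta),$$
which is the claim.

*3. Each leg of a closed rung has at most $2\Delta$ seats left.*

All legs of the rung carry the same number of rung tickets. At time $\delta$, its sold-out leg has sold at most $c(1-\delta)+\Delta$ one-leg tickets. Any leg that is not sold out has sold at least $c(1-\delta)-\Delta$.

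*4. If $Y_b\ge yGc$ with $2/G\le y\le1$, then all rungs are closed at time $y^{1/k}/4$.*

Let $\eta=c^{-1/15}$, and consider the times $\delta_s=(1-\eta)^s$ that are at least $c^{-1/3}$. There are $O(\eta^{-1}\ln c)$ of them. For large $c$, each satisfies $\Delta\le\eta^2c\delta_s$.

Suppose that $h<G$ at time $\delta_s$. By fact 3, each of the $kh$ legs in the first $h$ rungs refuses at least $\eta c\delta_s-3\Delta$ home customers between $\delta_s$ and $\delta_{s+1}$. Fact 2 bounds $kh$ from below, so
$$\Phi(\delta_{s+1})\ge\Phi(\delta_s)\Big(1+(k-1)\frac{\eta c\delta_s-3\Delta}{c\delta_s+\Delta}\Big)\ge\Phi(\delta_s)\big(1+(k-1)\eta-O(\eta^2)\big).$$
Thus each step multiplies $\Phi(\delta)\delta^{k-1}$ by at least $1-O(\eta^2)$. Since $\eta\ln c\to0$, these factors have product at least $1/2$.

Also, $\Phi(1)=k(Y_b-c)\ge kyGc/2$. As long as $h<G$, fact 2 therefore gives
$$\frac{kyGc}4\le\Phi(\delta_s)\,\delta_s^{k-1}\le2kGc\,\delta_s^k .$$
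It follows that $\delta_s\ge(y/8)^{1/k}>y^{1/k}/3$. But $y^{1/k}=\Omega(c^{-1/4})$, so for large $c$ one of our times lies in $[y^{1/k}/4,\ y^{1/k}/3]$. At that time $h=G$.

*5. Under the hypothesis of fact 4, at least $Gc\,y^{1/k}/(4B)$ overflows of block $b$ point to each other group.*

Let $\delta=y^{1/k}/4$. After time $\delta$, each ladder leg receives at least $c\delta/(B-1)-\Delta$ home customers pointing to a given group. It serves at most $2\Delta$ of them, by facts 3 and 4, and the others overflow. There are $kG$ such legs, and $\Delta=o(c\delta)$, so the claim follows.

To finish, suppose that $\mathcal E$ holds and that $Y_2\ge2c$. This has probability at least $1/(36B^2)-o(1)$. Define $y_2=2/G$ and $y_{b+1}=y_b^{1/k}/(4B)$. Then
$$y_b\ge(4B)^{-2}(2/G)^{1/k^{b-2}},$$
so $y_b\in[2/G,1]$ for large $c$. Fact 5 and (7) give $Y_b\ge y_bGc$ for $b=2,\dots,B$.

In the last block, at least $y_{B+1}Gc$ overflows point to group 1. Each leg of that group had at most $\Delta$ seats left after block 1, so at most $G\Delta$ of these customers are served. The number who leave is at least
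$$G(y_{B+1}c-\Delta)=\Omega\big(Gc\cdot c^{-1/(2k^{B-1})}\big).\qquad\square$$

**Corollary 2** *The exponent in Theorem 1 is optimal for every fixed $k\ge2$ and $B\ge1$. For $B\ge2$, on the instances of Theorem 3, every deterministic or random ordering of the blocks, including RCDLP, loses a fraction $\Omega(c^{-1/(2k^{B-1})})$ of the optimal revenue $V^*$.*

**Proof.** For $B=1$, take one leg and one product, with binomial demand of mean $c$ and variance $c/2$. For $B\ge2$, Theorem 3 applies to each order, and hence to any mixture of orders. Corollary 1 gives $V^*\ge(1-O(c^{-1/2}))V^{CDLP}$, and $c^{-1/2}$ is negligible compared with the loss. $\square$

### 5.3 Example 2: Ring Network

When the number of sets may grow, logarithmically many legs are enough for a cascade. Recall that $m^*=\ln c/(2\ln\gamma)$, so that $\gamma^{m^*}=\sqrt c$.

**Theorem 4** *Fix $k\ge2$ and $\alpha>0$. As $c\to\infty$, there are balanced instances with $(\alpha+o(1))m^*$ legs, each with an order of its sets, for which the block policy satisfies*

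*(a) $\mathrm{Loss}\ge c^{-(1-\alpha)/2-o(1)}$, if $\alpha\le1$;*

*(b) $\mathrm{Loss}\ge(1-1/\alpha)(1-1/k)-o(1)$, if $\alpha>1$.*

**Proof.** Take $B=\lceil\alpha m^*\rceil$ groups with one leg each, and run the blocks in the order $1,\dots,B$. *Window $j$* is the itinerary that uses legs $j,\dots,j+k-1$, modulo $B$. There is a single customer type. In block $b$, her list is leg $b$, followed by windows $b+1,\dots,b+B-k$. None of these windows contains leg $b$. By Lemma 2, it suffices to analyze this list instance.

Let $c+e_b$ be the number of arrivals in block $b$. The $e_b$ are independent, with mean zero and variance $c/2$. Let $X_b$ be the number of seats of leg $b$ sold before block $b$. The number of customers spilled in that block is $s_b=(X_b+e_b)^+$. Put $s_b=0$ for $b\le0$.

*1. For $1\le b\le B-k+1$, we have $s_b\ge\min\{c,\ s_{b-1}+\dots+s_{b-k}\}+e_b$.*

Window $b$ is on the list in every earlier block. While it is available, the customers of those blocks buy no later window, so every sale that uses a leg of window $b$ also uses leg $b$. Hence, before block $b$, window $b$ can become unavailable only when leg $b$ sells out.

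Suppose that $X_b<c$. Then each customer spilled in a block $b'\in[b-k,b-1]$ bought one of the windows $b'+1,\dots,b$. All of these contain leg $b$, so $X_b\ge s_{b-1}+\dots+s_{b-k}$.

*2. Fix $K\ge16$. With probability at least $1-8/K-o(1)$, all $|e_b|$ are at most $\Delta$, and there is a $b_0\le\sqrt{\ln c}$ such that*
$$s_b\ge\min\{\gamma^{b-b_0}\sqrt c,\ c-B\Delta\},\qquad b_0\le b\le B-k+1.\tag{8}$$

The bound on $|e_b|$ holds with probability $1-o(1)$, by Hoeffding's inequality. Let $b_0$ be the first block with $e_{b_0}\ge K\sqrt c$. By the central limit theorem, each block has this property with probability bounded away from zero. So $b_0\le\sqrt{\ln c}$ with probability $1-o(1)$.

Given $b_0$, the sum $\sum_{i\ge1}\gamma^{-i}|e_{b_0+i}|$ over the later blocks has mean at most $2\sqrt c$. It exceeds $K\sqrt c/4$ with probability at most $8/K$. We exclude all these exceptional events.

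Let $f_0=1$, let $f_j=0$ for $j<0$, and let $f_j=f_{j-1}+\dots+f_{j-k}$ for $j\ge1$. Since $f_j=2^{j-1}$ for $1\le j\le k$, induction gives $\gamma^{j-1}\le f_j\le\gamma^j$ for $j\ge0$. Define
$$\ell_j=\sum_{i=0}^jf_{j-i}\,e_{b_0+i},$$
with $\ell_j=0$ for $j<0$. For $j\ge0$,
$$\ell_j=\ell_{j-1}+\dots+\ell_{j-k}+e_{b_0+j},\qquad \ell_j\ge\gamma^jK\sqrt c\,\Big(\frac1\gamma-\frac14\Big)\ge\gamma^j\sqrt c .$$

We claim that $s_{b_0+j}\ge\min\{\ell_j,\ c-j\Delta\}$. This is clear for $j\le0$. For $j\ge1$, if each of the $k$ preceding spills is at least the corresponding $\ell$, fact 1 gives $s_{b_0+j}\ge\min\{\ell_j,c-\Delta\}$. Otherwise, by induction, one of them is at least $c-(j-1)\Delta$, and fact 1 gives $s_{b_0+j}\ge c-j\Delta$. This proves (8).

We now work on the event of fact 2.

(a) Take $K=16$. By (8), block $B-k+1$ spills at least $c^{(1+\alpha)/2-o(1)}$ customers. Every window on their list contains a leg whose block has ended, and each such leg has at most $\Delta$ seats left. So all but $B\Delta=c^{1/2+o(1)}$ of these customers leave. The event has probability at least $1/2-o(1)$, and dividing by $Bc$ proves (a).

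(b) For $b_0+m^*\le b\le B-k+1$, inequality (8) shows that block $b$ sells at most $(B+1)\Delta=o(c)$ one-leg tickets. Thus the total number $n_1$ of one-leg tickets is at most $(1/\alpha+o(1))Bc$. Every other ticket takes $k$ of the $Bc$ seats. The number of tickets is therefore at most
$$n_1+\frac{Bc-n_1}k\le\Big(1-\big(1-\tfrac1\alpha\big)\big(1-\tfrac1k\big)+o(1)\Big)Bc .$$
Outside the event, it is at most $Bc$. The instance does not depend on $K$, so letting $c\to\infty$ and then $K\to\infty$ proves (b). $\square$

Part (a) matches Theorem 2(a), so the base $\gamma$ cannot be lowered. Part (b) shows that the loss need not vanish beyond $m^*$ legs. Letting $\alpha$ grow, it also shows that the constant $1/k$ in Theorem 2(b) cannot be raised. By Corollary 1, both lower bounds remain valid when the loss is measured against $V^*$.

## 6 Conclusions

We have determined the worst-case loss rate of displaying the CDLP offer sets in consecutive blocks, with sold-out products withdrawn. For fixed $k$ and $B$ and a bounded fare ratio, it is $c^{-1/(2k^{B-1})}$, and no rule for ordering the blocks improves it. For arbitrary orders and numbers of sets, the size of the network at which large capacities stop guaranteeing a small loss is $\ln c/(2\ln\gamma)$, to first order. Sampling a set in every period avoids both effects, and requires no further optimization.

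These are asymptotic worst-case statements, and we have not optimized the constants. Our examples use very large preference weights and consideration sets that are not tied to one origin–destination market. Their CDLP solutions are unique but degenerate. They do not predict large losses on the test networks of [13].

Two questions remain. One is the rate when the preference weights are bounded. The other is whether the best order, or a random one, can lose a constant fraction of revenue when $B$ grows with $c$, since Theorem 4 concerns one particular order.
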